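# Learning Equilibria from Pooled Data: Optimal Session Lengths for Multi-Agent Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing Nash gap guarantees for multi-agent imitation learning assume that all demonstrations come from one equilibrium. We study data pooled from $N$ teams, each following its own unknown equilibrium of the same game and each observed for only $m$ plays. Cloning one team requires $m=\Omega(\varepsilon^{-2})$, and averaging the teams can fail completely. We show that, given enough teams, $m=\widetilde{\mathcal O}(\varepsilon^{-1/2})$ suffices to learn an $\varepsilon$-Nash equilibrium. This holds without rewards and for any number of distinct equilibria. The exponent $1/2$ is optimal already in zero-sum Markov games with five states. For three-player normal-form games with sufficiently many actions, we determine the whole trade-off: the minimax Nash gap is $m^{-1/2}\min\{m,\log N\}^{-3/2}$, up to factors polylogarithmic in the number of actions.

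## 1 Introduction

Records of strategic behavior, such as driving logs or archives of card games, usually come from many groups of players. Each group is seen briefly, and different groups may follow different conventions. Multi-Agent Imitation Learning (MAIL) aims to turn such records into policies from which no player wants to deviate, without observing rewards.

Freihaut et al. (2025a) gave the first sample complexity bounds for this task, building on Tang et al. (2024). Freihaut et al. (2025b) then showed that the optimal number of expert queries scales as $\varepsilon^{-2}$. These results concern a single expert equilibrium. Freihaut et al. (2025a, Section 3.1) mention that data from the whole set of equilibria could improve coverage, but do not pursue the idea. We take up this data model and ask:

> *If every team plays its own equilibrium, how long must each team be observed before an equilibrium can be learned?*

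Averaging the teams fails, because an average of equilibria need not be an equilibrium. Cloning one team works, but requires watching it for order $\varepsilon^{-2}$ plays. We show that much shorter observations suffice. Our contributions are the following.

1. We give an algorithm, MAIL-MIX, that learns an $\varepsilon$-Nash equilibrium of an $n$-player Markov game from $\widetilde{\mathcal O}(\varepsilon^{-1/2})$ observations per team, for an arbitrary pool of equilibria (Theorem 4.1).
2. We prove that $\Omega(\varepsilon^{-1/2})$ observations per team are necessary, even in zero-sum games with known transitions and arbitrarily many teams (Theorem 3.1).
3. We determine the trade-off between the number of teams and the observations per team in three-player normal-form games (Theorem 3.2 and Corollary 4.1). Polynomially many teams improve on one team only by logarithmic factors. Every exponent between $2$ and $1/2$ is attained with exponentially many.

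The resource we save is the number of observations of any one team. The total amount of data is large, and our lower bounds show that it has to be. Table 1 compares the guarantees.

**Table 1.** Dependence on the target Nash gap $\varepsilon$. Game parameters are suppressed, and $1/2<a<2$.

| Result | Experts | Observations per team | Teams |
|---|---|---|---|
| MURMAIL (Freihaut et al., 2025a) | one equilibrium | $\widetilde{\mathcal O}(\varepsilon^{-8})$ | 1 |
| MAIL-WARM (Freihaut et al., 2025b) | one equilibrium | $\widetilde\Theta(\varepsilon^{-2})$ | 1 |
| Normal form (Babichenko et al., 2017) | one equilibrium | $\widetilde{\mathcal O}(\varepsilon^{-2})$ | 1 |
| **MAIL-MIX** (Theorem 4.1) | any pool | $\widetilde{\mathcal O}(\varepsilon^{-1/2})$ | $\exp\widetilde{\mathcal O}(\varepsilon^{-1/2})$ |
| **Zero-sum lower bound** (Theorem 3.1) | worst-case pool | $\Omega(\varepsilon^{-1/2})$ | any number |
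| **Three-player trade-off** (Corollary 4.1) | worst-case pool | $\varepsilon^{-a}$ | $\exp\widetilde\Theta(\varepsilon^{-(2-a)/3})$ |

## 2 Preliminaries

**Markov games.** We use the finite-horizon formulation. There are $n$ players and $S$ states, partitioned into $H$ layers. Each player has at most $k$ actions per state, and rewards lie in $[-1,1]$. Play starts from a distribution $d_0$ on the first layer and advances one layer per step. A game with $S=H=1$ is a *normal-form game*.

A *profile* $\pi=(\pi_1,\dots,\pi_n)$ consists of one Markov policy per player. Let $V_i^\pi$ be the expected total reward of player $i$ from $d_0$. Following Freihaut et al. (2025a), define

$$
\text{Nash-Gap}(\pi)=\sum_{i=1}^n\Big(\max_{\sigma}V_i^{\sigma,\pi_{-i}}-V_i^\pi\Big).
$$

Each maximum is attained by a deterministic Markov policy. A profile with gap zero is a Nash equilibrium. It is *Markov perfect* if it is an equilibrium from every starting state.

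**Draws.** A *draw* $\tau\sim\pi$ is the deterministic profile obtained by sampling an action for every player at every state, independently. It costs one expert query per state. In a normal-form game, it is one observed play. For a function $g$ of draws, write $g(\pi)=\mathbb E_{\tau\sim\pi}\,g(\tau)$. No state is visited twice in an episode, so

$$
V_i^\pi=\mathbb E_{\tau\sim\pi}V_i^\tau .\tag{1}
$$

**Pooled Multi-Agent Imitation Learning.** A *pool* $\omega$ is a probability distribution on the Nash equilibria of the game. A *session* is generated by sampling a team $\pi\sim\omega$ and then $m$ independent draws from $\pi$. The learner receives $N$ independent sessions and knows neither the rewards nor the pool. It outputs a possibly random profile $\widehat\pi$, and the gap is evaluated at the realized output. Throughout,

$$
L=\min\{m,\lceil\ln N\rceil+2\}.
$$

A session can simulate any adaptive procedure that queries each state at most $m$ times. Our lower bounds therefore cover interactive learners.

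## 3 On the failure of Behavior Cloning with pooled data

If session labels are ignored, the observed actions follow the averaged policies $\bar\pi_i(\cdot\mid s)=\mathbb E_{\pi\sim\omega}\pi_i(\cdot\mid s)$. Behavior Cloning converges to $\bar\pi$, which can be far from equilibrium although every state is queried.

**Proposition 3.1.** *There are a two-player zero-sum Markov game and a pool of two equilibria with* $\text{Nash-Gap}(\bar\pi)=1$.

*Proof.* At the initial state, the maximizer chooses left or right. Simultaneously, the minimizer either exits, ending play with reward $0$, or enters, with reward $-1$. After entry, play moves to the chosen side, where the maximizer selects a reward in $\{-1,1\}$.

Team 1 goes left, selects $1$ on the left, and selects $-1$ on the right. Team 2 is its mirror image. In both teams the minimizer exits. Entering yields total reward $0$ against either team, so both are equilibria. Against their average, entering yields $-1$. ∎

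### 3.1 Necessity of long sessions in pooled MAIL

In that example, the learner could simply copy one team. The next results apply to every learner.

**Theorem 3.1.** *For all $m,N\ge1$ and every learner, there are a two-player zero-sum Markov game with $H=2$, $S=5$, $k\le4m+6$, and a pool such that*

$$
\mathbb P\Big[\text{Nash-Gap}(\widehat\pi)>\frac1{4000\,mL}\Big]\ge\frac14 .
$$

*This holds even if the learner knows the transitions.*

*Proof sketch.* Teams are indexed by points on a circle, and each pool is uniform on the vertices of an inscribed regular polygon. Short sessions do not reveal the polygon's rotation. Some candidate rewards force the output to lie near the circle, while others force it to lie inside the polygon. These demands conflict for two interlaced polygons. Appendix B gives the full proof. ∎

Since $L\le m$, no number of teams removes the need for $m=\Omega(\varepsilon^{-1/2})$. Theorem 3.1 uses the restriction to Markov outputs. The next bound holds in normal form, where this restriction plays no role, and is stronger when $N$ is moderate.

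**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for all $m,N\ge1$, all $k\ge360m$ and every learner, some three-player normal-form game with $k$ actions per player and some pool satisfy*

$$
\mathbb P\Big[\text{Nash-Gap}(\widehat\pi)\ge\frac{c}{\sqrt m\,L^{3/2}\ln(2m/L)}\Big]\ge\frac1{16}.
$$

*Proof sketch.* Each team now carries many angles. Two players encode them in different bases, so that one play reveals little about any one angle. The third player's deviations check that the two encodings agree, which forces most decoded coordinates to lie near the unit circle. One unknown coordinate must also lie in a polygon of unknown rotation. Appendix C gives the full proof. ∎

## 4 Avoiding the $\varepsilon^{-2}$ session length in pooled MAIL

The equilibrium conditions are inequalities $g(\pi)\le0$, for bounded functions $g$ determined by the unknown game. We fit a distribution $\widehat\omega$ over profiles that approximately inherits every such inequality satisfied by the pool. No team's policy needs to be estimated.

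The mechanism is the growth of the Chebyshev polynomial $T_r$. It is bounded by one on $[-1,1]$, while $T_r(1+\varepsilon)$ grows like $e^{r\sqrt{2\varepsilon}}$. If $\widehat\omega$ matches the pool on such a polynomial of $g(\pi)$, it can put little mass on profiles that violate the inequality by much more than $r^{-2}$. Majority votes sharpen this test when too few sessions are available to estimate high moments.

### 4.1 Sampling from a fitted pool

Fix an integer $1\le r\le m/2$, and let $b$ be the largest odd integer at most $m/(2r)$. For $y_1,\dots,y_b\in[-1,1]$, let $M(y_1,\dots,y_b)$ be the probability that independent signs with these means have a positive sum. Set

$$
\bar M(y)=M(y,\dots,y),\qquad \Psi(y)=T_r\big(4\bar M(y)-1\big)^2 .
$$

Let $\mathcal F$ be the set of all functions from draws to the grid of spacing $m^{-2}$ in $[-1,1]$. Split the first $2rb$ draws of a session into blocks $(\tau_{j,1},\dots,\tau_{j,b})$, for $j=1,\dots,2r$. Let $t_1,\dots,t_{2r}$ be the roots of $T_r^2$, with multiplicity. For $g\in\mathcal F$, define

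$$
f_g=4^{r-1}\prod_{j=1}^{2r}\Big(4M\big(g(\tau_{j,1}),\dots,g(\tau_{j,b})\big)-1-t_j\Big).\tag{2}
$$

> **Algorithm 1: Multi-Agent Imitation Learning from a Mixture (MAIL-MIX)**
>
> **Input:** $N$ sessions of length $m$, and a degree $r$.
>
> 1. For each $g\in\mathcal F$, compute the average $\bar f_g$ of (2) over the sessions.
> 2. Choose a distribution $\widehat\omega$ on profiles that minimizes $\max_{g\in\mathcal F}\big\{\mathbb E_{\pi\sim\widehat\omega}\Psi(g(\pi))-\bar f_g\big\}$.
> 3. **Return** $\widehat\pi\sim\widehat\omega$.

The algorithm uses neither rewards nor transitions.

**Theorem 4.1.** *Consider any Markov game and any pool, and set $(J,B)=(nk^S,nH)$. If all teams are Markov perfect, one may instead set $(J,B)=(nSk,nH^2)$. For $\delta\in(0,1)$, let*

$$
\iota=\ln(24J/\delta),\qquad D=k^{nS}\ln(2m^2+1)+\ln(4/\delta).
$$

*If $\iota\le r\le m/2$ and $N\ge2\cdot4096^rD$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

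$$
\text{Nash-Gap}(\widehat\pi)\le\frac{10B\iota^2}{\sqrt m\,r^{3/2}} .
$$

*Proof sketch.* Given the team $\pi$, the statistic (2) is bounded and has mean $\Psi(g(\pi))$. If $g$ is the gain from a deviation, this mean is at most one throughout the pool. The fitted distribution therefore has $\mathbb E_{\widehat\omega}\Psi(g(\pi))\le3$. Markov's inequality and a union bound over $J$ deviations finish the argument. Appendix D gives the full proof. ∎

Taking $r=\lfloor m/2\rfloor$ shows that sessions of length

$$
m=\mathcal O\Big(\big(1+\sqrt{B/\varepsilon}\big)\,\iota\Big)
$$

suffice. The bound does not depend on the number of equilibria in the pool or on their separation. For Markov perfect teams, $m$ is logarithmic in both $S$ and $k$.

**Remark 4.1 (Non-interactive sessions).** Suppose every team visits every state with probability at least $\beta>0$, the coverage condition of Tang et al. (2024). Then $\lceil(2m+8\ln(SN/\delta))/\beta\rceil$ ordinary trajectories per team suffice, with additional failure probability $\delta$. To see this, generate an independent sequence of joint actions at each state in advance, and use its next entry at each visit. The first $m$ entries form $m$ independent draws. By a Chernoff bound, each of the $SN$ state–team pairs has fewer than $m$ visits with probability at most $\delta/(SN)$.

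### 4.2 The trade-off between teams and session length

Let $\mathcal R(N,m,k)$ be the minimax expected Nash gap over three-player normal-form games with $k$ actions per player and over their pools.

**Corollary 4.1.** *There are absolute constants $c,C>0$ such that, for all $m,N\ge1$ and $k\ge360m$,*

$$
\frac{c}{\ln(2m)}\cdot\frac1{\sqrt m\,L^{3/2}}\;\le\;\mathcal R(N,m,k)\;\le\;\frac{C\ln^2k}{\sqrt m\,L^{3/2}} .
$$

The proof is in Appendix D. To read the result, take $k$ polynomial in $1/\varepsilon$ and ignore logarithmic factors. With polynomially many teams, sessions of length $\varepsilon^{-2}$ remain necessary. For $1/2<a<2$, sessions of length $\varepsilon^{-a}$ suffice exactly when $\log N$ is at least of order $\varepsilon^{-(2-a)/3}$. Once $\log N$ reaches order $m$, more teams do not improve the rate.

## 5 Conclusion and Future Directions

Pooling different equilibria lowers the required session length from order $\varepsilon^{-2}$ to order $\varepsilon^{-1/2}$. The latter exponent is optimal, and reaching it takes exponentially many teams. Three questions remain open.

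**Two players.** For zero-sum Markov games with a constant number of states, our bounds match up to logarithms when $\log N$ is of order $m$. They do not match for much smaller $N$. Neither lower bound applies to two-player normal-form games, where the exponent could differ.

**Dependence on the game.** For equilibria that are not Markov perfect, the union bound makes $m$ linear in $S$. We do not know whether this is necessary. We have not optimized the class $\mathcal F$, which contributes the factor $k^{nS}$ to $N$.

**Computation.** Our results are statistical, and Algorithm 1 is not computationally efficient. It would be useful to sample from a suitable fitted pool without constructing it.

## Contents of Appendix

Appendix A discusses related work. Appendices B and C prove the lower bounds, and Appendix D proves the upper bounds. Appendix E contains four elementary lemmas used in the lower bounds.

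For an integer $\ell\ge3$ and $\chi\in\{0,1\}$, we write

$$
\Theta_\chi=\{(2q+\chi)\pi/\ell:\ q=0,\dots,\ell-1\}.
$$

These are the vertex angles of two interlaced regular polygons.

## A Related Work

**Multi-Agent Imitation Learning.** Besides the works in the introduction, Viano et al. (2026) treat function approximation, and Bergerault et al. (2026) study the exploitability of occupancy matching. Both consider one expert equilibrium. In normal-form games, sampling $\widetilde{\mathcal O}(\varepsilon^{-2})$ plays of one equilibrium produces an approximate equilibrium (Lipton et al., 2003; Babichenko et al., 2017). Econometrics studies data from multiple equilibria, mainly to identify payoffs (de Paula, 2013). We know of no earlier characterization of the Nash gap attainable from an arbitrary pool.

**Learning mixtures from grouped samples.** The closest statistical results concern $N$ coins tossed $m$ times each. The distribution of their biases can be learned to Wasserstein error $\Theta(1/m)$ when $N$ is large enough (Tian et al., 2017). Over a range of smaller $N$, the error is $\Theta(1/\sqrt{m\log N})$ (Vinayak et al., 2019). Rabani et al. (2014) and Li et al. (2015) treat larger alphabets.

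Even for a single coin, estimating the pool in Wasserstein distance and using continuity of the Nash gap would thus certify only order $1/m$. We reach $1/m^2$, up to logarithms, because the output need only satisfy the pool's inequalities. Our lower bounds borrow from Vinayak et al. the idea of matching about $\log N$ moments at scale $\sqrt{\log N/m}$.

**Techniques.** The use of Chebyshev growth to extract support information from moments is classical; see Linial and Nisan (1990). Step 2 of Algorithm 1 is a minimum-distance estimator in the style of Yatracos (1985). Appendix C uses mutually unbiased bases (Wootters and Fields, 1989). Its agreement test resembles the Forrelation statistic of Aaronson (2010).

## B Proof of the zero-sum lower bound

We prove Theorem 3.1. Set $\rho=\sqrt{L/(16m)}\le1/4$. Take $\ell=4L$ if $L<m$, and $\ell=4m+1$ if $L=m$. In both cases $\ell\le5L$.

**The games.** Player 1 maximizes, and its actions are the three cube roots of unity. For a distribution $x$ on these actions, let $\zeta(x)=2\sum_u u\,x(u)$. Then

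$$
x(u)=\frac{1+\operatorname{Re}(\bar u\,\zeta(x))}{3},\qquad \sum_u x(u)^2=\frac13+\frac{|\zeta(x)|^2}{6}.\tag{3}
$$

The initial state is $s_0$. The second layer has a state $s_v$ for each cube root $v$, and a terminal state with no choices or rewards. Player 2 has a choice only at $s_0$, among $\ell+5$ actions.

We define three games with the same transitions. The table gives the next state and player 1's reward at $s_0$ when player 1 plays $u$. In $G_\chi$, the $\ell$ side actions are assigned the angles $\psi\in\Theta_{1-\chi}$.

| Player 2's action | Next state | Reward in $G_\chi$, $\chi\in\{0,1\}$ | Reward in $G_2$ |
|---|---|---|---|
| exit | terminal | $0$ | $0$ |
| side | terminal | $\frac13\big(\rho\cos\frac\pi\ell-2\operatorname{Re}(e^{-\mathrm i\psi}u)\big)$ | $0$ |
| follow | $s_u$ | $-\frac13-\frac{\rho^2}6$ | $1$ |
| probe $v$ | $s_v$ | $0$ | $\mathbf 1\{u=v\}$ |

At $s_v$, action $v$ earns $1$ in $G_0$ and $G_1$, and earns $-1$ in $G_2$. The other actions earn $0$.

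Suppose player 1 uses $x$ at $s_0$ and plays $v$ at $s_v$ with probability $q_v$. In $G_\chi$, the side and follow actions have values

$$
\frac13\Big(\rho\cos\frac\pi\ell-\operatorname{Re}\big(e^{-\mathrm i\psi}\zeta(x)\big)\Big)
\quad\text{and}\quad
\sum_u x(u)q_u-\frac13-\frac{\rho^2}6 .\tag{4}
$$

In $G_2$, probing $v$ has value $x(v)-q_v$. All remaining actions have nonnegative value against every policy.

**The pools.** Let $x_\theta(u)=(1+\rho\operatorname{Re}(\bar ue^{\mathrm i\theta}))/3$, so that $\zeta(x_\theta)=\rho e^{\mathrm i\theta}$. In team $\theta$, player 1 uses $x_\theta$ at all four decision states and player 2 exits. Take $\theta$ uniform on $\Theta_\chi$ in $G_\chi$, and uniform on the circle in $G_2$.

By (3), (4) and Lemma E.1(a), every action of player 2 has nonnegative value against these teams. Exiting has value zero whatever player 1 does. Hence the teams are equilibria, and all three games have value zero.

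**No profile is good in all three games.** Suppose a profile has gap at most $\varepsilon$ in each game. Then player 1 guarantees at least $-\varepsilon$ in each. The probes in $G_2$ give $q_v\le x(v)+\varepsilon$. Combining this with the follow action and (3) gives $|\zeta(x)|^2\ge\rho^2-12\varepsilon$. Therefore

$$
|\zeta(x)|/\rho\ge1-12\varepsilon/\rho^2 .
$$

Apply Lemma E.1(b) to $\zeta(x)/\rho$, and use the side actions of $G_0$ and $G_1$. This yields

$$
\frac3{2\ell^2}-\frac{12\varepsilon}{\rho^2}\le\frac{3\varepsilon}\rho\le\frac{\varepsilon}{\rho^2},
\qquad\text{so}\qquad
\varepsilon\ge\frac{3\rho^2}{26\ell^2}>\frac1{4000\,mL}.
$$

**The pools are hard to distinguish.** The session law of team $\theta$ is $F(\theta)=x_\theta^{\otimes4m}$. If $L=m$, this is a trigonometric polynomial of degree less than $\ell$. By Lemma E.2, the three pools have identical session laws.

If $L<m$, extend $x_\theta(u)=(1+\rho\cos(\theta-\arg u))/3$ to complex $\theta$. On $|\operatorname{Im}\theta|\le1$, each entry has real part at least $1/6$ and imaginary part at most $\rho\sinh(1)/3$ in absolute value. Lemma E.3 gives $\|x_\theta\|_1\le1+\frac32\rho^2$. Hence $\|F(\theta)\|_1\le e^{6m\rho^2}\le e^L$.

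By Lemma E.2, each session law is within total variation $2e^{-3L}$ of that of $G_2$. For $N$ sessions, the distance is at most $2Ne^{-3L}\le2e^{-6}<1/12$. Lemma E.4 gives failure probability at least $1/3-1/12=1/4$. ∎

## C Proof of the three-player lower bound

We prove Theorem 3.2.

### C.1 Parameters and encoding

For a power of two $d\ge1$, put $\Lambda_0=\ln(40d)$ and $\Lambda=2\Lambda_0+6$. Choose the smallest such $d$ with $\Lambda^2d\ge m/L$. At $d=1$ we have $178<\Lambda^2<180$, and doubling $d$ multiplies $\Lambda^2d$ by less than $3$. Hence

$$
m/L\le\Lambda^2d\le180\,m/L,\qquad d\le m/L.\tag{5}
$$

Take $\ell=8L$ if $L<m$. If $L=m$, then $d=1$, and we take $\ell=2m+1$. In both cases $\ell\le8L$.

Write $d=2^a$ and define

$$
W=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
U_1=W^{\otimes a},\qquad U_2=\big(W\operatorname{diag}(1,\mathrm i)\big)^{\otimes a}.
$$

These matrices are unitary. Every entry of $U_1$, $U_2$ and $U_2U_1^*$ has modulus $d^{-1/2}$, as one checks for $a=1$ and extends by tensor products.

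Players $p\in\{1,2\}$ have actions $(h,u)\in[d]\times\{\pm1,\pm\mathrm i\}$. For $\theta\in[0,2\pi)^d$, let $z=(e^{\mathrm i\theta_j})_{j\le d}$ and set

$$
R_{p,h,u}(\theta)=\operatorname{Re}\big(\bar u\,(U_pz)_h\big),\qquad
x_p^\theta(h,u)=\frac{1+R_{p,h,u}(\theta)/\Lambda}{4d}.
$$

The entries of $x_p^\theta$ sum to one. They form a probability distribution whenever all $|R_{p,h,u}|\le\Lambda$.

Give each action the feature vector $\phi_p(h,u)=2d\Lambda\,u\,U_p^*e_h\in\mathbb C^d$. Since $\sum_u u\operatorname{Re}(\bar uv)=2v$ for every $v\in\mathbb C$,

$$
\mathbb E_{x_p^\theta}\,\phi_p=z .\tag{6}
$$

Every coordinate of a feature has modulus $2\Lambda\sqrt d$. For every pair of actions, $|\langle\phi_1,\phi_2\rangle|/d=4\Lambda^2\sqrt d$.

### C.2 The games

The games are indexed by $(j,\chi,\xi)\in[d]\times\{0,1\}^2$. Players 1 and 2 always receive zero. We call the following functions of their actions *tests*:

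- **(A)** $\operatorname{Re}(e^{-\mathrm i\psi}\phi_{p,j'})-1$, for $p\in\{1,2\}$, $j'\in[d]$, and each of the $10\ell$ multiples $\psi$ of $2\pi/(10\ell)$;
- **(B)** $1-\operatorname{Re}\langle\phi_1,\phi_2\rangle/d$;
- **(C)** $\operatorname{Re}(e^{-\mathrm i\psi}\phi_{1,j})-\cos(\pi/\ell)$, for $\psi\in\Theta_{1-\chi}$.

Player 3 has a passive action and two copies, numbered $0$ and $1$, of a list with one action per test. An action in copy $\xi$ pays its test multiplied by $\kappa=1/(5\Lambda^2\sqrt d)$. Every other action pays zero.

The bounds after (6) show that rewards lie in $[-1,1]$. The action labels are the same in all games, and each player has at most $45d\ell\le360m$ actions. To reach exactly $k$, add actions with zero features for players 1 and 2, and actions with zero payoff for player 3.

**Lemma C.1.** *Every profile has Nash gap greater than $\kappa/(20\ell^2)$ in at least one eighth of these games.*

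*Proof.* Fix $(x_1,x_2,x_3)$. Put $\zeta_p=\mathbb E_{x_p}\phi_p$ and $\alpha=1/(10\ell^2)$. We first show that some test has mean greater than $\alpha$ for at least a quarter of the pairs $(j,\chi)$.

This is immediate if a test of type (A) or (B) has mean greater than $\alpha$. Otherwise, (A) gives

$$
|\zeta_{p,j}|\le\frac{1+\alpha}{\cos(\pi/(10\ell))}\le\frac{1+\alpha}{1-\alpha/2}\le1+2\alpha
\qquad\text{for all }p,j.
$$

The players act independently, so (B) gives $\operatorname{Re}\langle\zeta_1,\zeta_2\rangle/d\ge1-\alpha$. Consequently,

$$
\frac1d\sum_j|\zeta_{1,j}|\ge\frac{1-\alpha}{1+2\alpha}\ge1-3\alpha .
$$

The nonnegative numbers $1+2\alpha-|\zeta_{1,j}|$ thus have average at most $5\alpha$. At least half of the indices $j$ therefore satisfy $|\zeta_{1,j}|\ge1-8\alpha$. For each of them, Lemma E.1(b) gives a value of $\chi$ and a test of type (C) with mean at least $15\alpha-8\alpha>\alpha$.

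Now fix a pair $(j,\chi)$ whose largest test mean is $t>\alpha$. For at least one $\xi$, the strategy $x_3$ puts mass at most $1/2$ on copy $\xi$. In that game, player 3 earns at most $\kappa t/2$ and can deviate to earn $\kappa t$. The gap exceeds $\kappa\alpha/2$. ∎

### C.3 The pools

In team $\theta$, players 1 and 2 use $x_1^\theta$ and $x_2^\theta$, and player 3 is passive. Suppose these are probability distributions and $\theta_j\in\Theta_\chi$. By (6) and Lemma E.1(a), all tests have nonpositive mean. The team is then an equilibrium of both games $(j,\chi,0)$ and $(j,\chi,1)$. Omitting the passive action, its session law is

$$
P_\theta=(x_1^\theta\otimes x_2^\theta)^{\otimes m}.
$$

**Lemma C.2.** *The games have pools whose $N$-session laws are all within total variation $1/16$ of one common law.*

*Proof.* If $L=m$, then $d=1$ and every $\theta$ gives valid distributions. Take $\theta$ uniform on $\Theta_\chi$. The trigonometric polynomial $P_\theta$ has degree at most $2m<\ell$, so all session laws coincide by Lemma E.2.

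Suppose $L<m$. We must exclude angles that give negative probabilities, without letting the exclusion reveal $j$ or $\chi$. We do this with an analytic weight that makes those angles very unlikely.

*Step 1: the weight.* Define

$$
Q(\theta)=\frac1{8d}\sum_{p,h,u}e^{R_{p,h,u}(\theta)},\qquad w(\theta)=e^{-LQ(\theta)}.
$$

Each $R_{p,h,u}$ has the form $d^{-1/2}\sum_j\cos(\theta_j+c_j)$, for real constants $c_j$. Let $\mathbb E$ denote expectation over independent uniform angles. Hoeffding's lemma gives $\mathbb EQ\le e^{1/2}<2$. By Jensen's inequality, $\mathbb Ew\ge e^{-2L}$.

Let $E$ be the event that all $|R_{p,h,u}|\le\Lambda_0$. Outside $E$, some $R_{p,h,u}$ exceeds $\Lambda_0$, because replacing $u$ by $-u$ changes its sign. Hence $Q>5$ and $w<e^{-5L}$ outside $E$.

Let $R^{(j)}_{p,h,u}$ be the same sum with its $j$-th term removed. Let $E_j$ be the event that all $|R^{(j)}_{p,h,u}|\le\Lambda_0+1$. This event contains $E$ and does not depend on $\theta_j$. On $E_j$, the strategies are valid for every real $\theta_j$.

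*Step 2: the measures.* Let $\mathbb E_{j,\chi}$ denote expectation when $\theta_j$ is instead uniform on $\Theta_\chi$. For both games with indices $(j,\chi)$, take as the pool this distribution reweighted by $w\mathbf 1_{E_j}$ and normalized. Define the unnormalized session laws

$$
K_0=\mathbb E[w\mathbf 1_EP_\theta],\qquad
K_j=\mathbb E[w\mathbf 1_{E_j}P_\theta],\qquad
K_{j,\chi}=\mathbb E_{j,\chi}[w\mathbf 1_{E_j}P_\theta].
$$

Step 1 gives

$$
\|K_0\|_1\ge e^{-2L}-e^{-5L}\ge\tfrac12e^{-2L},\qquad \|K_j-K_0\|_1\le e^{-5L}.\tag{7}
$$

*Step 3: replacing the circle by a polygon.* Fix the angles other than $\theta_j$ so that $E_j$ holds. The cosine representation extends $wP_\theta$ to an entire periodic function of $\theta_j$. On $|\operatorname{Im}\theta_j|\le1$,

$$
|\operatorname{Re}R_{p,h,u}|\le\Lambda_0+1+\cosh 1\le\frac\Lambda2,\qquad
|\operatorname{Im}R_{p,h,u}|\le\frac{\sinh 1}{\sqrt d}<\frac\pi2 .
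$$

The second bound gives $\operatorname{Re}Q\ge0$, so $|w|\le1$. The entries of $x_p^\theta$ still sum to one and have real part at least $1/(8d)$. Lemma E.3 yields

$$
\|x_p^\theta\|_1\le1+\frac{\sinh^2 1}{\Lambda^2d}\le1+\frac3{2\Lambda^2d}.
$$

By (5), $\|wP_\theta\|_1\le e^{3m/(\Lambda^2d)}\le e^{3L}$ on the strip. Apply Lemma E.2 with $\ell=8L$ and integrate over the other angles. This gives $\|K_{j,\chi}-K_j\|_1\le4e^{-5L}$.

*Step 4: normalization.* Together with (7), we obtain

$$
\mathrm{TV}\Big(\frac{K_{j,\chi}}{\|K_{j,\chi}\|_1},\frac{K_0}{\|K_0\|_1}\Big)
\le\frac{\|K_{j,\chi}-K_0\|_1}{\|K_0\|_1}\le10e^{-3L}.
$$

For $N$ sessions, the distance is at most $10Ne^{-3L}\le10e^{-6}<1/16$. ∎

*Proof of Theorem 3.2.* By Lemmas C.1, C.2 and E.4, every learner has, on some instance and with probability at least $1/16$, a gap greater than

$$
\frac{\kappa}{20\ell^2}=\frac1{100\,\Lambda\sqrt{\Lambda^2d}\;\ell^2}.
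$$

By (5), $\sqrt{\Lambda^2d}=\mathcal O(\sqrt{m/L})$ and $\Lambda=\mathcal O(\ln(2m/L))$. Since $\ell\le8L$, the claim follows. ∎

## D Analysis of Algorithm 1

The vectors $(\mathbb E_{\widehat\omega}\Psi(g(\pi)))_{g\in\mathcal F}$ range over the convex hull of a compact set in a finite-dimensional space. Step 2 therefore has a minimizer with finite support.

**Lemma D.1.** *The function $\Psi$ is nonnegative, is at most one on $[-1,0]$, and is nondecreasing on $[0,1]$. For $v\in[0,1]$,*

$$
\Psi(v^2/\sqrt b)\ge\tfrac14e^{rv}.
$$

*Proof.* The function $\bar M$ is nondecreasing, and $\bar M(0)=1/2$. The first three claims follow because $|T_r|\le1$ on $[-1,1]$, while $T_r$ is positive and increasing on $[1,\infty)$.

Write $b=2s+1$. Differentiating the binomial tail gives

$$
\bar M'(y)=\frac b2\binom{2s}s4^{-s}(1-y^2)^s .
$$

We have $\binom{2s}s4^{-s}\ge(2b)^{-1/2}$. For $0\le y\le b^{-1/2}$, we also have $(1-y^2)^s\ge1-s/b\ge1/2$. Thus $\bar M'\ge\sqrt b/6$ on this interval, and

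$$
4\bar M(v^2/\sqrt b)-1\ge1+v^2/2 .
$$

For $x\ge1$, we have $T_r(x)\ge\frac12(x+\sqrt{x^2-1})^r$. Therefore $T_r(1+v^2/2)\ge\frac12(1+v)^r\ge\frac12e^{rv/2}$. Squaring completes the proof. ∎

**Lemma D.2.** *If $N\ge2\cdot4096^rD$, then with probability at least $1-\delta/2$,*

$$
\mathbb E_{\widehat\omega}\Psi(g(\pi))\le\mathbb E_\omega\Psi(g(\pi))+2\qquad\text{for all }g\in\mathcal F .
$$

*Proof.* Condition on a session's team $\pi$. The function $M$ is multilinear, so its value on each block has mean $\bar M(g(\pi))$. The blocks are independent, and $T_r^2$ has leading coefficient $4^{r-1}$. Hence $\mathbb E[f_g\mid\pi]=\Psi(g(\pi))$.

Each factor in the product (2) has absolute value at most $4$, so $|f_g|\le64^r$. Hoeffding's inequality gives

$$
\mathbb P\big[\,|\bar f_g-\mathbb E_\omega\Psi(g(\pi))|>1\,\big]\le2\exp\big(-N/(2\cdot4096^r)\big)\le2e^{-D}.
$$

There are at most $k^{nS}$ draws, so $|\mathcal F|\le(2m^2+1)^{k^{nS}}$. By a union bound, all these errors are at most one with probability at least $1-\delta/2$.

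On this event, $\omega$ has objective value at most one in Step 2, and so does $\widehat\omega$. Thus $\mathbb E_{\widehat\omega}\Psi(g(\pi))\le\bar f_g+1\le\mathbb E_\omega\Psi(g(\pi))+2$. ∎

*Proof of Theorem 4.1.* We first construct a set $\mathcal G$ of at most $J$ functions from draws to $[-1,1]$ such that

$$
g(\pi)\le0\ \text{ for every team }\pi\text{ and }g\in\mathcal G,\qquad
\text{Nash-Gap}(\pi)\le2B\max_{g\in\mathcal G}g(\pi)\ \text{ for every profile }\pi.\tag{8}
$$

In the general case, take

$$
g_{i,\sigma}(\tau)=\frac{V_i^{\sigma,\tau_{-i}}-V_i^\tau}{2H}
$$

for each player $i$ and each deterministic Markov policy $\sigma$. Then (8) follows from (1).

In the Markov perfect case, take one function for each player $i$, state $s$ and action $a$. Its value at $\tau$ is the change in player $i$'s value from $s$ when that player's action at $s$ is replaced by $a$, divided by $2H$. Its mean under $\pi$ is the advantage of $a$ at $s$, divided by $2H$. This is nonpositive at Markov perfect equilibria. By the performance difference identity, the gain from any deviation is an expected sum of $H$ such advantages. This gives (8) with $B=nH^2$.

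Round each $g\in\mathcal G$ down to $g^-\in\mathcal F$, so that $g-m^{-2}\le g^-\le g$. Every team has $g^-(\pi)\le0$. On the event of Lemma D.2, we therefore have $\mathbb E_{\widehat\omega}\Psi(g^-(\pi))\le3$.

Set $y_0=\iota^2/(r^2\sqrt b)$. Lemma D.1 with $v=\iota/r\le1$ gives $\Psi(y_0)\ge e^\iota/4=6J/\delta$. By Markov's inequality,

$$
\widehat\omega\{\pi:g^-(\pi)\ge y_0\}\le\frac\delta{2J}.
$$

Take a union bound over $\mathcal G$ and the failure event of Lemma D.2. With probability at least $1-\delta$,

$$
\max_{g\in\mathcal G}g(\widehat\pi)\le y_0+m^{-2}\le2y_0,
$$

where the last step uses $\iota\ge1$ and $rb\le m$. Finally, $b\ge m/(6r)$, so (8) gives

$$
\text{Nash-Gap}(\widehat\pi)\le\frac{4B\iota^2}{r^2\sqrt b}\le\frac{10B\iota^2}{\sqrt m\,r^{3/2}} .\qquad∎
$$

*Proof of Corollary 4.1.* The lower bound follows from Theorem 3.2.

For the upper bound, take $\delta=1/(2m^2)$. Since $m\le k$, we have $\iota=\Theta(\ln k)$ and $\ln(2D)=\mathcal O(\ln k)$. Set

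$$
r=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\ \Big\lfloor\frac{\ln(N/(2D))}{\ln4096}\Big\rfloor\Big\}.
$$

Whichever term attains the minimum, $L=\mathcal O(\max\{r,0\}+\ln k)$.

If $r\ge\iota$, then $L=\mathcal O(r)$ and Theorem 4.1 gives the required bound. Its failure event contributes at most $6\delta\le3/(\sqrt m\,L^{3/2})$ to the expected gap.

If $r<\iota$, then $L=\mathcal O(\ln k)$. In this case, output the product of the empirical marginals of the first session. For each of the $3k$ functions $g\in\mathcal G$, the variable $g(\widehat\pi)$ has conditional mean $g(\pi)\le0$, given the team $\pi$. It depends on $3m$ independent actions, each of which changes it by at most $2/m$. McDiarmid's inequality gives $\mathbb P[g(\widehat\pi)>t]\le e^{-mt^2/6}$. A union bound and (8) bound the expected gap by

$$
\mathcal O\big(\sqrt{\ln k/m}\big)=\mathcal O\big(\ln^2k/(\sqrt m\,L^{3/2})\big).\qquad∎
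$$

## E Useful Results

**Lemma E.1.** *Let $\ell\ge3$.*

*(a) If $\theta\in\Theta_\chi$ and $\psi\in\Theta_{1-\chi}$, then $\cos(\theta-\psi)\le\cos(\pi/\ell)$.*

*(b) If $\eta\ge0$ and $|\zeta|\ge1-\eta$, then some $\psi\in\Theta_0\cup\Theta_1$ satisfies*

$$
\operatorname{Re}(e^{-\mathrm i\psi}\zeta)-\cos(\pi/\ell)\ge\frac3{2\ell^2}-\eta .
$$

*Proof.* In (a), the difference $\theta-\psi$ is an odd multiple of $\pi/\ell$. For (b), choose $\psi$ within $\pi/(2\ell)$ of an argument of $\zeta$. Then $\operatorname{Re}(e^{-\mathrm i\psi}\zeta)\ge\cos(\pi/(2\ell))-\eta$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$,

$$
\cos\frac\pi{2\ell}-\cos\frac\pi\ell=2\sin\frac{3\pi}{4\ell}\sin\frac\pi{4\ell}\ge\frac3{2\ell^2}.\qquad∎
$$

**Lemma E.2.** *Let $F$ be an entire $2\pi$-periodic function with values in $\mathbb C^X$, for a finite set $X$. Suppose $\|F(t)\|_1\le A$ whenever $|\operatorname{Im}t|\le1$. Then*

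$$
\Big\|\frac1\ell\sum_{\theta\in\Theta_\chi}F(\theta)-\frac1{2\pi}\int_0^{2\pi}F(\theta)\,d\theta\Big\|_1\le4Ae^{-\ell}.
$$

*The difference is zero if $F$ is a trigonometric polynomial of degree less than $\ell$.*

*Proof.* Shifting the contour of integration gives $\|\widehat F(q)\|_1\le Ae^{-|q|}$ for the Fourier coefficients. The difference equals $\sum_{q\ne0}(-1)^{q\chi}\widehat F(q\ell)$. Both claims follow. ∎

**Lemma E.3.** *If the entries of a complex vector $v$ sum to one and have positive real parts, then*

$$
\|v\|_1\le1+\sum_x\frac{(\operatorname{Im}v_x)^2}{2\operatorname{Re}v_x}.
$$

*Proof.* Apply $\sqrt{s^2+t^2}\le s+t^2/(2s)$, valid for $s>0$, to each entry and sum. ∎

**Lemma E.4.** *Consider finitely many games with common state and action sets, each with a pool. Suppose all their data laws are within total variation $\eta$ of one reference law. Suppose also that every profile has gap greater than $\varepsilon$ in at least a fraction $p$ of the games. Then every learner has gap greater than $\varepsilon$ with probability at least $p-\eta$ on some instance.*

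*Proof.* Run the learner on data from the reference law. Its failure probability, averaged over the games, is at least $p$. Choose a game that attains at least this average. Replacing the reference law by that game's data law changes the probability by at most $\eta$. ∎
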